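\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\col}{col}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Prod}{\mathsf{Prod}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\rnd}[1]{\left\lceil #1\right\rfloor}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\begin{document}

\title{A Short Proof of the Performance Bound for\\
Encrypted Linear Dynamic Control\\ using a Single Residual}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main theorem of Lee, Lee, Kim, and Shim on encrypted controllers that compute their output from finitely many past inputs and outputs. For a linear plant stabilized by a controllable and observable linear controller, the theorem bounds the error due to encryption for all time, provided that the coefficients are quantized finely enough and the plaintext modulus is large enough. We collect all rounding errors into one residual, defined from the unquantized signals. The performance error is then the zero-state response of a stable system to this residual, and the bound follows by solving one scalar linear inequality. The constants are explicit, and the condition on the modulus is slightly weaker than the original one. The same argument covers the design for Ring Learning With Errors (RLWE)-based cryptosystems, under a corrected condition on the modulus. Two scalar examples show that the originally suggested constants and the original RLWE condition do not suffice in general.
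\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hen} a feedback loop is closed through a remote computer, its signals and gains are exposed to anyone with access to that computer. Encrypted control \cite{kogiso} removes this exposure by evaluating the control law with homomorphic encryption (HE). In return, real arithmetic is replaced with integer arithmetic modulo some $N$. One then has to show that neither rounding nor overflow spoils the closed loop, however long it runs.

For dynamic controllers, there is the further obstacle that a ciphertext usually tolerates only a few multiplications. In \cite{Kim23}, the state matrix is converted to an integer matrix, and the remaining errors are treated as perturbations of a stable loop. Another approach, found in \cite{KimIFAC} and \cite{Teranishi}, is to discard the state and compute the control input from a window of freshly encrypted past signals. In \cite{Teranishi}, the coefficients come from a pseudo-inverse of the observability matrix, and stability and worst-case performance under quantization are analyzed.

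In \cite{Lee}, Lee, Lee, Kim, and Shim obtain such a representation from a deadbeat observer. Their main result \cite[Theorem~1]{Lee} bounds the performance error by a rational function of the two quantization steps, and tells how large $N$ should be. Its proof passes through two auxiliary controllers, three perturbations in each of two coordinate systems, and two inductions. More recently, the observer viewpoint has been extended to nonlinear controllers in \cite{Hong}, where the error from truncating the window is bounded and quantization is left for future work. To our knowledge, no other proof of \cite[Theorem~1]{Lee} has appeared.

\subsection{Contribution and Outline}

We prove \cite[Theorem~1]{Lee} for the same controller and under the same assumptions, without using any lemma of \cite{Lee}. The idea is to reconstruct the controller state from the \emph{actual} past signals of the plant, rather than from the rounded copies that the controller stores. The reconstructed state starts at exactly the nominal value, and all roundings act on it through one signal, the residual of the input-output equation. The bound of \cite{Lee} is then the solution of a single small-gain inequality.

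The theorem asserts that four suitable constants exist, and we prove this statement in full. Our values differ from those suggested in \cite[Eq.~(28)]{Lee}, which we show to be invalid in general.\footnote{All numbering from \cite{Lee}, and all comments on it, refer to its arXiv text.} For the RLWE-based design, we show that the modulus condition of \cite[Theorem~2]{Lee} is not sufficient as printed, and prove the result after inserting absolute values into that condition.

Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:main} describes the controller and contains the whole proof. Section~\ref{sec:rlwe} treats the RLWE-based design, and Section~\ref{sec:disc} compares the proof with earlier arguments. The two examples are in Section~\ref{sec:ex}, followed by the conclusion in Section~\ref{sec:conc}.

\subsection{Notation}

We write $\Z_N$ for the integers in $[-N/2,N/2)$, and $a\bmod N$ for the element of $\Z_N$ congruent to $a\in\Z$. Rounding to a nearest integer is written $\rnd{\cdot}$. Both operations act entry by entry. The symbol $\norm{\cdot}$ stands for the infinity norm and its induced matrix norm, and $\col\{\cdot\}$ stacks its arguments vertically. For $\delta>0$, we put $Q_\delta(X):=\delta\rnd{X/\delta}$, so that each entry of $Q_\delta(X)-X$ has magnitude at most $\delta/2$.

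\section{Preliminaries \& Problem Formulation}\label{sec:pre}

\subsection{Required Homomorphic Properties}

Let $\Enc$ and $\Dec$ be the encryption and decryption of an HE scheme with plaintext space $\Z_N$. As in \cite{Lee}, the scheme is assumed to evaluate inner products up to some length $\bar r$.

\begin{property}\upshape\label{prop:1}
An operation $\Prod_1$ is available for which
\begin{multline*}
\Dec\left(\Prod_1\left(\{\Enc(a_i)\}_{i=1}^r,\{\Enc(m_i)\}_{i=1}^r\right)\right)\\
=\sum_{i=1}^r a_im_i \bmod N
\end{multline*}
whenever $r\le\bar r$ and all $a_i$ and $m_i$ are in $\Z_N$.\qed
\end{property}

An integer outside $\Z_N$ is encrypted through its residue. Since reduction modulo $N$ respects sums and products, the identity above then holds for arbitrary integers $a_i$ and $m_i$.

\subsection{Problem Formulation}\label{subsec:prob}

The plant and the given controller are
\begin{align}
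x_p(k+1)&=Ax_p(k)+Bu(k), & y(k)&=Cx_p(k),\label{eq:plant}\\
x(k+1)&=Fx(k)+Gy(k), & u(k)&=Hx(k),\label{eq:ctr}
\end{align}
with $u(k)\in\R^h$, $y(k)\in\R^l$, and $x(0)=x_0\in\R^n$. We assume that \eqref{eq:ctr} is controllable and observable, and that
\begin{equation*}
\mathsf{A}:=\begin{bmatrix}A&BH\\GC&F\end{bmatrix}
\end{equation*}
is Schur stable. The signals of this nominal loop are denoted by $x_p'$, $x'$, $u'$, and $y'$. Let $S>0$ bound $\norm{u'(k)}$ and $\norm{y'(k)}$ for all $k\ge0$.

Now let $u$ and $y$ be the signals of the plant, started from the same $x_p(0)$, under the encrypted controller described in Section~\ref{sec:main}. This controller has an initial value $z_0$, a step $L>0$ for quantizing signals, and a step $s>0$ for quantizing coefficients. Our goal is the statement of \cite[Theorem~1]{Lee}: there are $\epsilon_0,\epsilon_1,\epsilon_2,\epsilon_3>0$, independent of $L$, $s$, and $N$, such that
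\begin{equation}\label{eq:goal}
\norm{\begin{bmatrix}u(k)-u'(k)\\y(k)-y'(k)\end{bmatrix}}
\le\frac{\epsilon_1L+\epsilon_2Ls+\epsilon_3s}{1-\epsilon_0s}=:\epsilon(L,s)
\end{equation}
for all $k\ge0$, whenever $1/s>\epsilon_0$ and
\begin{equation}\label{eq:Nold}
\frac1L\max\left\{\frac{\epsilon(L,s)+S}{s},\,\norm{z_0}\right\}+\frac12<\frac N2.
\end{equation}

\section{Encrypted Controller and Its Performance}\label{sec:main}

We first set up the representation introduced in \cite{Lee}. Since $(F,H)$ is observable, the eigenvalues of $\bar F:=F-RH$ can all be placed at zero by some $R\in\R^{n\times h}$ \cite{Wonham}. Fix any such $R$, so that $\bar F^n=0$. With $\bar n:=n(h+l)$, define
\begin{align*}
M&:=\left[G,\,\bar FG,\,\ldots,\,\bar F^{n-1}G,\,R,\,\bar FR,\,\ldots,\,\bar F^{n-1}R\right],\\
\cH&:=HM\in\R^{h\times\bar n},
\end{align*}
and the window of past signals
\begin{multline*}
z(k):=\col\{y(k-1),\ldots,y(k-n),\\ u(k-1),\ldots,u(k-n)\}\in\R^{\bar n}.
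\end{multline*}

The signals at negative times are assigned by $z(0)=z_0$, where $z_0$ is any solution of $Mz_0=x_0$; the choice made in \cite{Lee} is one of these. A solution exists because $M$ is onto. Indeed, its range is $\bar F$-invariant and contains the columns of $R$, hence is $F$-invariant. It also contains the columns of $G$, so it is $\R^n$ by controllability. As $H\ne0$, this shows $\cH\ne0$ as well.

The next lemma applies to arbitrary signals, whether or not they obey \eqref{eq:ctr}.

\begin{lemma}\upshape\label{lem}
For any sequences $u$ and $y$, the vector $x(k):=Mz(k)$ and the \emph{residual} $d(k):=u(k)-\cH z(k)$ satisfy
\begin{equation}\label{eq:res}
\begin{aligned}
x(k+1)&=Fx(k)+Gy(k)+Rd(k),\\
u(k)&=Hx(k)+d(k)
\end{aligned}
\end{equation}
for all $k\ge0$.\qed
\end{lemma}

\begin{proof}
The second equation is the definition of $d(k)$. Shifting the index in
$x(k)=\sum_{i=1}^n\bar F^{i-1}(Gy(k-i)+Ru(k-i))$
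and using $\bar F^n=0$ gives $x(k+1)=\bar Fx(k)+Gy(k)+Ru(k)$. Substituting the second equation yields the first.
\end{proof}

The encrypted controller of \cite{Lee} works as follows. The sensor and the actuator encrypt the entries of $\rnd{y(k)/L}$ and $\rnd{u(k)/L}$, respectively. The controller keeps the ciphertexts of the last $n$ steps in a shift register, initialized with the encryption of $\rnd{z_0/L}$. Thus, at time $k$ it holds the encryption of $\rnd{z(k)/L}$. It applies $\Prod_1$ to this register and each encrypted row of $\rnd{\cH/s}$. The actuator decrypts the result and multiplies it by $Ls$. By Property~\ref{prop:1} with $\bar r\ge\bar n$, the plant input is
\begin{equation}\label{eq:enc}
u(k)=Ls\left(\rnd{\frac{\cH}{s}}\rnd{\frac{z(k)}{L}}\bmod N\right).
\end{equation}

To state the theorem, let
\begin{equation*}
\mathsf{B}:=\begin{bmatrix}B\\R\end{bmatrix},\quad
\mathsf{C}:=\begin{bmatrix}0&H\\C&0\end{bmatrix},\quad
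\beta:=1+\sum_{j=0}^\infty\norm{\mathsf{C}\mathsf{A}^j\mathsf{B}},
\end{equation*}
where the series converges because $\mathsf{A}$ is Schur stable. Define the positive numbers
\begin{equation}\label{eq:eps}
\begin{aligned}
\epsilon_0&:=\beta\bar n/2, &\quad \epsilon_1&:=\beta\norm{\cH}/2,\\
\epsilon_2&:=\epsilon_0/2, &\quad \epsilon_3&:=\epsilon_0\max\{S,\norm{z_0}\}.
\end{aligned}
\end{equation}

\begin{theorem}\upshape\label{thm}
Let the assumptions of Section~\ref{subsec:prob} hold, and let Property~\ref{prop:1} hold with $\bar r\ge\bar n$. With the constants \eqref{eq:eps}, the encrypted controller \eqref{eq:enc} achieves \eqref{eq:goal} for all $k\ge0$ if $1/s>\epsilon_0$ and
\begin{equation}\label{eq:N}
\frac{\epsilon(L,s)+S}{Ls}<\frac N2.
\end{equation}
In particular, it does so if $1/s>\epsilon_0$ and \eqref{eq:Nold} holds.\qed
\end{theorem}

\begin{proof}
Let $u$, $y$, and $z$ be generated by the plant under \eqref{eq:enc} with the modulo operation removed, that is, under
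\begin{equation}\label{eq:free}
u(k)=Q_s(\cH)\,Q_L(z(k)),\qquad z(0)=z_0.
\end{equation}
The residual is $d=\cH(Q_L(z)-z)+(Q_s(\cH)-\cH)Q_L(z)$. Since $\cH$ has $\bar n$ columns,
\begin{equation}\label{eq:d}
\norm{d(k)}\le\frac{L}{2}\norm{\cH}+\frac{\bar ns}{2}\left(\norm{z(k)}+\frac L2\right).
\end{equation}
By \eqref{eq:plant} and Lemma~\ref{lem}, the difference $e:=\col\{x_p-x_p',\,Mz-x'\}$ obeys $e(k+1)=\mathsf{A}e(k)+\mathsf{B}d(k)$ with $e(0)=0$. Hence $w:=\col\{u-u',\,y-y'\}=\col\{d,0\}+\mathsf{C}e$ is given by
\begin{equation}\label{eq:conv}
w(k)=\begin{bmatrix}d(k)\\0\end{bmatrix}+\sum_{j=0}^{k-1}\mathsf{C}\mathsf{A}^j\mathsf{B}\,d(k-1-j).
\end{equation}

Fix $T\ge0$ and put $E:=\max_{0\le k\le T}\norm{w(k)}$. Every entry of $z(k)$ is an entry of $z_0$, or of $u(j)$ or $y(j)$ with $0\le j<k$. Therefore
\begin{equation}\label{eq:z}
\norm{z(k)}\le\max\{S+E,\norm{z_0}\}\le\max\{S,\norm{z_0}\}+E
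\end{equation}
for $0\le k\le T$. Combining \eqref{eq:conv}, \eqref{eq:d}, and \eqref{eq:z}, we get
\begin{equation}\label{eq:key}
E\le\beta\max_{0\le k\le T}\norm{d(k)}\le\epsilon_1L+\epsilon_2Ls+\epsilon_3s+\epsilon_0sE.
\end{equation}
As $E$ is finite and $\epsilon_0s<1$, this gives $E\le\epsilon(L,s)$. Since $T$ is arbitrary, the loop under \eqref{eq:free} satisfies \eqref{eq:goal} for all $k\ge0$.

In particular, $\norm{u(k)}\le\epsilon(L,s)+S$. By \eqref{eq:N}, the integer vector $\rnd{\cH/s}\rnd{z(k)/L}=u(k)/(Ls)$ is unchanged by the modulo operation, so the same signals also satisfy \eqref{eq:enc}. The recursion formed by \eqref{eq:plant} and \eqref{eq:enc} has only one solution starting from $(x_p(0),z_0)$. Thus, these are the signals of the encrypted loop.
\end{proof}

\begin{remark}\upshape
(\textit{Choice of parameters})
The constants \eqref{eq:eps} are computed from the unencrypted design alone, and $\epsilon(L,s)\to0$ as $(L,s)\to(0,0)$. For a given tolerance, one may therefore fix $L$ and $s$ first, and then take $N$ from \eqref{eq:N}. Only the decrypted output has to fit in $\Z_N$, which is why the extra terms of \eqref{eq:Nold} are not needed.\qed
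\end{remark}

\section{Analysis of the Design for RLWE-based Cryptosystems}\label{sec:rlwe}

In RLWE-based schemes, one ciphertext carries $p$ integers in separate ``slots.'' The assumption made for them in \cite{Lee} is the following.

\begin{property}\upshape\label{prop:2}
The identity of Property~\ref{prop:1} holds for packed vectors $a_i,m_i\in\Z_N^p$ and an operation $\Prod_2$, with sums and products taken slot by slot.\qed
\end{property}

Split $z(k)$ into its $2n$ signal blocks $z_i(k)$, and split $\cH$ accordingly, so that $\cH z(k)=\sum_{i=1}^{2n}\cH_iz_i(k)$. After padding with zeros, $\cH_i\in\R^{h\times m}$ and $z_i(k)\in\R^m$ with $m:=\max\{h,l\}$. The packed controller of \cite[Section~IV]{Lee} places the rows of $\rnd{\cH_i/s}$ in one ciphertext and $h$ copies of $\rnd{z_i(k)/L}$ in another, and applies $\Prod_2$ to these $2n$ pairs. The slot for row $a$ and column $b$ then decrypts to $v_{ab}(k)\bmod N$, where
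\begin{equation*}
v_{ab}(k):=\sum_{i=1}^{2n}\rnd{\frac{(\cH_i)_{ab}}{s}}\rnd{\frac{(z_i(k))_b}{L}}.
\end{equation*}
The actuator adds the slots of each row after decryption, so the $a$-th entry of the plant input is
\begin{equation}\label{eq:packed}
u_a(k)=Ls\sum_{b=1}^m\left(v_{ab}(k)\bmod N\right).
\end{equation}

Without the modulo operation, \eqref{eq:packed} is again \eqref{eq:free}. Hence only the overflow has to be examined anew. To this end, let
\begin{equation*}
\kappa:=\max_{a,b}\sum_{i=1}^{2n}\left|(\cH_i)_{ab}\right|.
\end{equation*}

\begin{theorem}\upshape\label{thm2}
Let the assumptions of Section~\ref{subsec:prob} hold, and let Property~\ref{prop:2} hold with $\bar r\ge2n$ and $p\ge hm$. With the constants \eqref{eq:eps}, the packed controller \eqref{eq:packed} achieves \eqref{eq:goal} for all $k\ge0$ if $1/s>\epsilon_0$ and
\begin{equation}\label{eq:N2}
\left(\frac{\max\{\epsilon(L,s)+S,\norm{z_0}\}}{L}+\frac12\right)\left(\frac\kappa s+n\right)<\frac N2.
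\end{equation}\qed
\end{theorem}

\begin{proof}
Consider the signals generated under \eqref{eq:free}. We have shown, using only $1/s>\epsilon_0$, that they satisfy \eqref{eq:goal}. By \eqref{eq:z}, they also satisfy $\norm{z(k)}\le\max\{\epsilon(L,s)+S,\norm{z_0}\}$. The triangle inequality and \eqref{eq:N2} give
\begin{equation*}
|v_{ab}(k)|\le\left(\frac{\norm{z(k)}}{L}+\frac12\right)\left(\frac\kappa s+n\right)<\frac N2.
\end{equation*}
Thus these signals satisfy \eqref{eq:packed}, and by uniqueness they are those of the encrypted loop.
\end{proof}

In \cite[Theorem~2]{Lee}, the condition \eqref{eq:N2} is stated with
\begin{equation}\label{eq:kappa0}
\kappa_0:=\Big\lVert\vect\Big(\sum_{i=1}^{2n}\cH_i^\top\Big)\Big\rVert=\max_{a,b}\Big|\sum_{i=1}^{2n}(\cH_i)_{ab}\Big|
\end{equation}
in place of $\kappa$. The two numbers agree when no cancellation occurs in these sums. Section~\ref{subsec:ex2} shows that $\kappa_0$ cannot be used in general.

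\section{Discussions}\label{sec:disc}

\subsection{Effect of Using a Single Residual}\label{subsec:effect}

In \cite{Lee}, the matrix $M$ is applied to the rounded window $Q_L(z(k))$. Rounding then disturbs the initial state, the state update, and the output. Each of the three perturbations is bounded in the coordinates of the window and transferred to those of \eqref{eq:ctr}. One induction matches the encrypted and the perturbed controllers. A second one bounds the perturbations by a maximum of three expressions, using an estimate of the whole perturbed trajectory. The error dynamics are estimated afterwards, and the outcome is finally enlarged to the form \eqref{eq:goal}.

Applying $M$ to $z(k)$ itself removes most of these steps, as summarized in Table~\ref{table}. The initial error is zero, so there is no transient to estimate. The trajectory lies within $E$ of the nominal one by definition, so it needs no separate bound. Finally, no bound has to be guessed in advance, since \eqref{eq:key} produces $\epsilon(L,s)$ exactly.

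\begin{table}[t]
\caption{Ingredients of the Two Proofs of Theorem~\ref{thm}}
\label{table}
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l||c|c}
\hline
 & \cite{Lee} & Section~\ref{sec:main}\\ \hline
Perturbations & $3$, in two coordinates & $1$\\
Initial error & nonzero & zero\\
Closed-loop estimates & trajectory and error & error\\
Uniform bound & induction & inequality \eqref{eq:key}\\
Overflow checked for & $z_0$, $y(k)$, $u(k)$ & $u(k)$\\ \hline
\end{tabular}
\end{table}

Lemma~\ref{lem} also makes it visible that an error in the output is fed back to the state through $R$. In the notation of the proof of \cite[Lemma~2]{Lee}, the state perturbation should be $e_x=Me_z+Re_u$, whereas it is taken there to be $Me_z$. The missing term explains the example of Section~\ref{subsec:ex1}. By Theorem~\ref{thm}, it affects only the values of the constants, and not their existence.

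\subsection{Comparison to Previous Results}

The individual tools used here are known. The controller, the matrix $M$, and the form of \eqref{eq:goal} are from \cite{Lee}, and Lemma~\ref{lem} extends the computation in \cite[Lemma~1]{Lee} to a nonzero residual. In \cite{Hong}, a state is likewise defined from a window of past signals and viewed as the state of a perturbed controller. The perturbation there comes from truncation, and vanishes for a deadbeat observer. The observation that the modulus only needs to cover the controller output goes back at least to \cite{Kim23}.

Lumping rounding errors into an additive input, and bounding its effect by the absolute sum of an impulse response, is standard for fixed-point filters; see, e.g., \cite{Hilaire}. Solving for a truncated supremum as in \eqref{eq:key} is the classical proof of the small-gain theorem \cite{DV}. What we add is the choice of state and residual for which these tools give the whole of \cite[Theorem~1]{Lee} at once.

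\section{Numerical Examples}\label{sec:ex}

This section justifies the two places where we depart from \cite{Lee}; it is not used in the proofs above. In both examples, the plant and the controller are scalar and $x_p(0)=0$. Then $R=F/H$, $\cH=[HG,\,F]$, and the initial value constructed in \cite{Lee} is $z_0=[x_0/G,\,0]^\top$.

\subsection{Values of the Constants}\label{subsec:ex1}

If $\lVert\mathsf{A}^k\rVert\le\alpha\gamma^k$ for all $k\ge0$ with $\gamma\in[0,1)$, the value of $\epsilon_0$ suggested in \cite[Eq.~(28)]{Lee} is
\begin{equation}\label{eq:old0}
\frac{\bar n}{2}\left(1+\frac{\alpha\max\{\norm{C},\norm{H}\}\max\{\norm{B},1\}}{1-\gamma}\right).
\end{equation}
Take
\begin{equation*}
(A,B,C)=(0,\,1,\,10^{-4}),\quad (F,G,H)=(0.95,\,60,\,0.01),
\end{equation*}
and $x_0=60$. Since $\norm{\mathsf{A}}=0.956$, we may use $\alpha=1$ and $\gamma=0.96$. Then \eqref{eq:old0} equals $1.25$, which admits $s=0.6$. For this step, $\cH=[0.6,\,0.95]$ is rounded to $Q_s(\cH)=[0.6,\,1.2]$.

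Let $L=0.1$. Under \eqref{eq:free}, all signals are nonnegative, $u(0)=0.6$, and $u(k+1)\ge1.2(u(k)-0.05)$. Hence $u(k)\ge0.3(1+1.2^k)$. Whatever $\epsilon_1$, $\epsilon_2$, and $\epsilon_3$ are, there is a time $T$ with $u(T)>S+\epsilon(L,s)$. For every sufficiently large $N$, the condition \eqref{eq:Nold} holds and \eqref{eq:enc} agrees with \eqref{eq:free} up to time $T$. Therefore \eqref{eq:goal} fails with the value \eqref{eq:old0}. In contrast, \eqref{eq:eps} gives $\epsilon_0\ge1+\norm{\mathsf{C}\mathsf{B}}=1.95$, which rules out $s=0.6$.

\subsection{Modulus for the Packed Controller}\label{subsec:ex2}

Take
\begin{equation*}
(A,B,C)=(0,\,1,\,1),\quad (F,G,H)=(1/2,\,-1/2,\,1),
\end{equation*}
and $x_0=1$. Both eigenvalues of $\mathsf{A}$ have magnitude $1/\sqrt2$, and we have $u'(0)=1$, $\norm{z_0}=2$, and $\cH=[-1/2,\,1/2]$. Thus $\kappa_0=0$ in \eqref{eq:kappa0}, and the condition of \cite[Theorem~2]{Lee} reads
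\begin{equation}\label{eq:ex2}
\frac1L\max\{\epsilon(L,s)+S,\,2\}+\frac12<\frac N2.
\end{equation}

Let $\epsilon_0,\ldots,\epsilon_3$ be any positive numbers, and set $L=s=c/N$ with $c:=4\max\{S,2\}$. As $N\to\infty$ through admissible moduli, $\epsilon(L,s)\to0$, so both $1/s>\epsilon_0$ and \eqref{eq:ex2} eventually hold. However, \eqref{eq:packed} gives $|u(0)|\le LsN/2=c^2/(2N)\to0$. Hence $|u(0)-u'(0)|\to1$, and \eqref{eq:goal} fails for large $N$. No choice of the four constants therefore makes the condition with $\kappa_0$ sufficient.

\section{Conclusion}\label{sec:conc}

We have given a short proof of the performance bound for the encrypted linear controller of \cite{Lee}. When the state is reconstructed from the unquantized signals, the quantized loop is the nominal loop driven by one residual. A single small-gain inequality then bounds the error, and the same bound excludes overflow for a large enough modulus. The argument provides explicit constants, and it carries over to the packed RLWE-based design under the corrected condition \eqref{eq:N2}.

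\begin{thebibliography}{9}

\bibitem{kogiso}
K.~Kogiso and T.~Fujita, ``Cyber-security enhancement of networked control systems using homomorphic encryption,'' in \emph{Proc. 54th IEEE Conf. Decision and Control}, 2015, pp.~6836--6843.

\bibitem{Kim23}
J.~Kim, H.~Shim, and K.~Han, ``Dynamic controller that operates over homomorphically encrypted data for infinite time horizon,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~2, pp.~660--672, 2023.

\bibitem{KimIFAC}
J.~Kim, F.~Farokhi, I.~Shames, and H.~Shim, ``Toward nonlinear dynamic control over encrypted data for infinite time horizon,'' 2021, arXiv:2110.06270.

\bibitem{Teranishi}
K.~Teranishi, T.~Sadamoto, and K.~Kogiso, ``Input-output history feedback controller for encrypted control with leveled fully homomorphic encryption,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~11, no.~1, pp.~271--283, 2024.

\bibitem{Lee}
J.~Lee, D.~Lee, J.~Kim, and H.~Shim, ``Encrypted dynamic control exploiting limited number of multiplications and a method using RLWE-based cryptosystem,'' \emph{IEEE Trans. Syst., Man, Cybern., Syst.}, vol.~55, no.~1, pp.~158--169, 2025, arXiv:2307.03451.

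\bibitem{Hong}
D.~Hong, D.~Song, M.~Jeong, and J.~Kim, ``ARX-implementation of encrypted nonlinear dynamic controllers using observer form,'' 2025, arXiv:2512.21244.

\bibitem{Wonham}
W.~M. Wonham, ``On pole assignment in multi-input controllable linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~12, no.~6, pp.~660--665, 1967.

\bibitem{Hilaire}
T.~Hilaire and B.~Lopez, ``Reliable implementation of linear filters with fixed-point arithmetic,'' in \emph{Proc. IEEE Workshop on Signal Processing Systems}, 2013, pp.~401--406.

\bibitem{DV}
C.~A. Desoer and M.~Vidyasagar, \emph{Feedback Systems: Input-Output Properties}. New York, NY, USA: Academic Press, 1975.

\end{thebibliography}

\end{document}
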